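\documentclass[aps,prx,a4paper,reprint,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,mathtools,braket,booktabs}
\usepackage[colorlinks]{hyperref}
\newcommand*\eye{{\normalfont\openone}}
\newcommand*\E{\mathbb E}
\newcommand*\prob[1]{\mathbb P\left[#1\right]}
\newcommand*\dyad[1]{\ket{#1}\!\!\bra{#1}}
\newcommand*\HS{\mathrm{HS}}
\DeclareMathOperator\tr{tr}
\DeclarePairedDelimiter\abs\lvert\rvert
\DeclarePairedDelimiter\norm\lVert\rVert
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Tomography is nearly optimal for certifying genuine multipartite
entanglement of unknown mixed states with global measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Genuine multipartite entanglement of an unknown state can be certified by
performing tomography and checking that the confidence region contains no
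biseparable state. This reconstructs exponentially many parameters to answer a
single question, and one may expect a dedicated test to be much cheaper. Here we
show that, in the worst case and with global measurements, it is not. For mixed
states of $q$ qubits, telling biseparable states from states at trace distance
$\epsilon$ from all of them takes $4^q/\epsilon^2$ samples with collective
measurements and $8^q/\epsilon^2$ samples with adaptive single-copy measurements,
up to factors polynomial in $q$. These are the costs of full tomography. The result
holds for every $\epsilon$ bounded away from the largest possible value $1/2$, and
equally for PPT mixtures. At fixed $\epsilon$ we also determine, up to such factors,
the cost for every global symmetric measurement. For local measurements we prove a
lower bound of $9.11^q$, where tomography needs of order $10^q$ samples.
\end{abstract}

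\maketitle

\section{Introduction}

Genuine multipartite entanglement is a common benchmark for devices that control
many qubits \cite{guehne}. If the prepared state is approximately known, a suitable
witness can detect it with little effort. Without such knowledge, a witness chosen
in advance will rarely succeed \cite{liu2022}, and the general method that remains
is state tomography.

De Gois and Kleinmann made this method rigorous and simple \cite{gk}. They
constructed confidence ellipsoids for arbitrary measurements, and they certified
genuine multipartite entanglement by showing that the ellipsoid contains no mixture
of states with positive partial transpose (PPT) \cite{jmg}. In their simulations,
the number of samples grows exponentially with the number of qubits. For structured
measurements their region is optimal for \emph{estimating} a state. This leaves open
whether the cost of \emph{certification} belongs to the problem, or is only caused
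by the detour through tomography.

Earlier results do not decide this. It is known that detecting every entangled state
from single-copy data requires tomographically complete measurements \cite{lu}, but
this concerns the settings and not the number of samples. For states promised to be
pure, collective measurements detect genuine multipartite entanglement with $O(q)$
samples \cite{hlm}, which is nearly optimal \cite{jm}, while single-copy
measurements need exponentially many \cite{beckey}. For mixed states in total
dimension $d$, lower bounds on separability testing were obtained by comparison with
the maximally mixed state \cite{mdw,bo}. At constant accuracy such a comparison
cannot give more than order $d$ for collective measurements \cite{owtest}, or
$d^{3/2}$ for single-copy measurements \cite{chll}. Tomography costs $d^2$ and
$d^3$, respectively \cite{ow,haah,chlls}. We are not aware of stronger lower bounds
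for genuine multipartite entanglement, so the gap was quadratic in both cases.

We close both gaps, up to powers of $q=\log_2d$, and the answer is the cost of
tomography. This is so even if the test only has to recognise states that are almost
as far from biseparable as a state of qubits can be. Table~\ref{tab} summarises the
results. Only for local measurements does an exponential gap remain.

Our method is moment matching, which is classical in statistics \cite{wy}. It was
recently used by Fanizza, O'Donnell and Wadhwa \cite{fow} and by Wang \cite{wang}
to show that estimating a spectrum with collective measurements is almost as costly
as tomography. Z.~Liu used Gaussian ensembles along a moment-preserving path for
single-copy estimation of moments of fixed order \cite{zliu}. Entanglement adds a
specific obstacle. Matching many moments at constant distance forces a tail of large
eigenvalues on both ensembles, and yet one ensemble has to be \emph{exactly}
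biseparable. Being close to biseparable is of no use, because a valid test may accept
such states. We overcome this by spreading the tail over polynomially many
bipartitions with the help of a quantum code.

\begin{table}
\begin{tabular}{lcc}\toprule
Measurements & Necessary & Sufficient\\\midrule
collective & $4^q/q^7$ & $4^q$\\
single-copy & $8^q/q^9$ & $8^q$\\
global Pauli observables & $16^q/q^9$ & $16^q$\\
any global symmetric measurement & $d\sigma_A^2/q^9$ & $d\sigma_A^2$\\
local & $9.11^q$ & $10^q$\\\bottomrule
\end{tabular}
\caption{Samples needed to certify genuine multipartite entanglement of $q$ qubits
at a fixed trace distance $\epsilon<1/2$, for large $q$ and up to factors depending
on $\epsilon$. The lower bounds are Theorem~\ref{thm:fixed} and allow adaptive
measurements. The upper bounds come from tomography \cite{ow,gk}, and $\sigma_A$ is
given in Eq.~\eqref{eq:sigma}.}
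\label{tab}
\end{table}

\section{Entanglement certification and confidence regions}

We consider $q$ qubits and write $d=2^q$. A state is biseparable if it is a mixture
of states that are each separable across some bipartition, or cut. Otherwise it is
genuinely multipartite entangled. Replacing ``separable'' by ``PPT'' gives the PPT
mixtures. We denote the two sets by $\mathcal B\subseteq\mathcal P$, and distance
always means trace distance, $\frac12\norm{\rho-\omega}_1$. No state is farther than
$1/2$ from $\mathcal B$, because dephasing the first qubit gives the biseparable
state $(\rho+Z_1\rho Z_1)/2$.

Let $\mathcal S$ be $\mathcal B$ or $\mathcal P$. A test receives $N$ copies of an
unknown state. It \emph{certifies at distance} $\epsilon$ if it accepts every state
in $\mathcal S$ with probability at most $1/3$, and every state at distance at least
$\epsilon$ from $\mathcal S$ with probability at least $2/3$.

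A collective test may perform any measurement on $\rho^{\otimes N}$. A single-copy
test measures the copies one by one, and may choose each measurement $(E_a)_a$ at
random and depending on the earlier outcomes. It is local if, in addition, each
effect $E_a$ is a nonnegative combination of projectors onto fully product vectors.
We write all measurements with finitely many outcomes; otherwise sums become
integrals.

The region $C_A$ of Ref.~\cite{gk} is a Hilbert--Schmidt ball around the linear
estimate. At a fixed confidence level its radius is $O(\sigma_A/\sqrt N)$, where
$\sigma_A$ depends on the measurement. Consider the test that accepts if
$C_A\cap\mathcal S=\emptyset$. Since $\norm X_1\le\sqrt d\norm X_\HS$, it certifies
at distance $\epsilon$ with
\begin{equation}\label{eq:upper}
N=O(d\sigma_A^2/\epsilon^2).
\end{equation}
A global symmetric measurement of rank $r$ has effects that are equal multiples of
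rank-$r$ projectors, with $\sum_aE_a\otimes E_a$ a combination of the identity and
the swap. In this case \cite{gk}
\begin{equation}\label{eq:sigma}
d\sigma_A^2=\frac{r(d^2-1)^2}{d-r}+1.
\end{equation}
This is of order $8^q$ for structured measurements, where $r=1$, and of order $16^q$
for Pauli observables, where $r=d/2$. For Pauli bases and for local symmetric
informationally complete measurements, $d\sigma_A^2=10^q$. With collective
measurements, $O(d^2/\epsilon^2)$ copies suffice for tomography \cite{ow}, and hence
for certification.

\section{Constructing the hard states}

Let $g_1,\dots,g_m\in\mathbb C^d$ be independent complex Gaussian vectors with
$\E\dyad{g_i}=\eye/d$, where $m\le\eta d$ for a small constant $\eta$. We use the
random operators
\begin{equation}\label{eq:X}
X_t=\sum_iu_i(t)\dyad{g_i},\quad
\rho_t=X_t+(1-\tr X_t)\frac\eye d
\end{equation}
for $0\le t\le1$. The weights are nonnegative and of size $O(q^3/d)$. Their sum grows
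from almost zero to almost one, while the power sums $\sum_iu_i^j$ of orders
$2,\dots,3q+1$ stay constant (App.~\ref{ap:path}). Three facts then give the lower
bounds.

First, a test hardly notices the change of $t$. The sum of the weights multiplies
a derivative in the direction of $\eye$, on which $\rho_t$ does not depend. What
remains is a derivative of order $3q+2$ of the acceptance probability, and this term
is exponentially small until $N$ approaches the cost of tomography
(App.~\ref{ap:interp}).

Second, almost all the weight of $\rho_1$ lies in a random subspace of dimension at
most $\eta d$. No PPT mixture has much more than half of its weight there, so the
distance of $\rho_1$ from $\mathcal P$ is almost $1/2$ (App.~\ref{ap:far}).

Third, $\rho_0$ is biseparable (App.~\ref{ap:bisep}). To see this, choose twelve
qubits at random and measure them in a stabiliser basis. The result is biseparable,
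and for the input $X_0$ it is proportional to $X_0+\Psi(X_0)$, where $\Psi$ is a
weighted sum of Pauli errors. If all nontrivial stabilisers act on at least six
qubits, each error has a coefficient $O(q^{-6})$. This flattens the large eigenvalues
of $X_0$, so that $\Psi(X_0)$ can be taken out of the white noise in $\rho_0$ and
the remainder is still separable across one cut.

For local measurements we also delete from $\rho_t$ all nontrivial Pauli components
of weight noticeably below $3q/4$. This barely changes the operator, but it removes
the components to which local measurements are most sensitive. Restricting to high
weights was introduced for tomography by Acharya \emph{et al.}~\cite{adly1,adly2},
and the number $9.118$ first appeared in that context.

\section{Performance analysis}

The construction gives our main result.

\begin{theorem}\label{thm:fixed}
Fix $0<\epsilon<1/2$. For each of the following classes of tests and all large $q$,
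there are a random state in $\mathcal B$ and a random state at distance at least
$\epsilon$ from $\mathcal P$ whose average acceptance probabilities differ by
$o(1)$ as $q\to\infty$, uniformly over the class:
\begin{enumerate}
\item[(a)] collective tests with $N\le cd^2/q^7$;
\item[(b)] single-copy tests whose effects obey $\norm{E_a}_\infty\le\tr(E_a)/r$ for
a given $1\le r<d$, with $N\le c\,rd^4/[(d-r)q^9]$;
\item[(c)] local tests with $N\le b^q$, for any fixed $b<4\cdot3^{3/4}\approx9.118$.
\end{enumerate}
Here $c>0$ depends only on $\epsilon$. In particular, none of these tests certifies
at distance $\epsilon$, for $\mathcal S=\mathcal B$ or for $\mathcal S=\mathcal P$.
\end{theorem}

For $r=1$ the condition on the effects is void, so (b) covers all single-copy
measurements. For general $r$, compare (b) with Eqs.~\eqref{eq:upper} and
\eqref{eq:sigma}. At fixed distance, the region $C_A$ is within a factor $O(q^9)$ of
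the best possible certification for every global symmetric measurement.

Weaker entanglement does not open a gap between certification and tomography either.

\begin{theorem}\label{thm:all}
Fix $0<\epsilon_0<1/2$ and let $\mathcal S$ be $\mathcal B$ or $\mathcal P$. For all
large $q$ and all $0<\epsilon\le\epsilon_0$, the least number $N$ of copies that
allows certification at distance $\epsilon$ obeys
\begin{align}
c\,\frac{d^2}{q^{13}\epsilon^2}&\le N\le C\,\frac{d^2}{\epsilon^2}
&&\text{(collective)},\\
c\,\frac{d^3}{q^{15}\epsilon^2}&\le N\le C\,\frac{d^3}{\epsilon^2}
&&\text{(single-copy)},
\end{align}
where $c>0$ depends only on $\epsilon_0$ and $C$ is universal.
\end{theorem}

Both theorems apply to any processing of the data. They therefore include nonlinear
witnesses, moments of the partial transpose and randomised measurements. They also
show that relaxing $\mathcal B$ to $\mathcal P$ does not lower the worst-case sample
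cost of collective or single-copy tests by more than a polynomial in $q$.

\section{Conclusions}

For unknown mixed states of many qubits, deciding on genuine multipartite
entanglement with collective or unrestricted single-copy measurements requires
nearly as many samples as learning the state. In the worst case, little is therefore
lost by reporting a full confidence region and reading off the entanglement from it.

Our bounds are asymptotic. Their constants are too weak to constrain experiments
with a few qubits, and they do not exclude that particular states, such as
Greenberger--Horne--Zeilinger states, are recognised much sooner. We have not
optimised the powers of $q$. For local measurements the exponential rate lies
between $4\cdot3^{3/4}$ and $10$, and we have not determined it.

\appendix
\onecolumngrid

\section{Indistinguishable random matrices}

Section~\ref{ap:tools} lists the concentration bounds that we use. In
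Section~\ref{ap:path} we construct the weights, and in Section~\ref{ap:interp} we
show that the two ends of the path cannot be distinguished.

Throughout, $\eta\in(0,1/100]$ is fixed and $q$ is large compared with all fixed
parameters. We write $k=3q+2$ and $X^\circ=X-\tr(X)\eye/d$. The constants $c,C>0$
may change from line to line.

\subsection{Concentration bounds}\label{ap:tools}

Let $A_i$ be Hermitian $d\times d$ martingale differences with
$\norm{A_i}_\infty\le R$ and $\norm{\sum_i\E[A_i^2\mid\text{past}]}_\infty\le V$.
The matrix Freedman inequality \cite{freedman} states that
\begin{equation}\label{eq:freedman}
\prob{\norm[\Big]{\sum_iA_i}_\infty\ge x}
\le2d\exp\Big(-\frac{x^2}{2V+2Rx/3}\Big).
\end{equation}
If instead the $A_i$ are independent, $0\preccurlyeq A_i\preccurlyeq R\eye$ and
$\norm{\sum_i\E A_i}_\infty\le\mu$, the matrix Chernoff inequality \cite{tropp}
gives
\begin{equation}\label{eq:chernoff}
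\prob{\norm[\Big]{\sum_iA_i}_\infty\ge x}\le d\,(e\mu/x)^{x/R}
\quad\text{for }x\ge e\mu.
\end{equation}
For a fixed Hermitian $Z$, the scalar Bernstein inequality \cite{vershynin} shows
that, with probability at least $1-2e^{-x}$,
\begin{equation}\label{eq:bernstein}
\abs[\Big]{\sum_{i=1}^m\Big(\braket{g_i|Z|g_i}-\frac{\tr Z}d\Big)}
\le\frac Cd\big(\sqrt{mx}\,\norm Z_\HS+x\norm Z_\infty\big).
\end{equation}
Finally, consider an $a\times b$ matrix of independent standard complex Gaussians
with $b\le a$. With probability at least $1-3e^{-x^2}$, its singular values lie in
\cite{as,vershynin}
\begin{equation}\label{eq:singular}
\big[\sqrt a-C(\sqrt b+x),\ \sqrt a+\sqrt b+x\big].
\end{equation}

\subsection{A path with constant power sums}\label{ap:path}

\begin{lemma}\label{lem:path}
There are $m\le\eta d$ and continuously differentiable functions
$u_1,\dots,u_m\colon[0,1]\to[0,\bar u]$, where $\bar u=C_\eta q^3/d$, such that
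$\sum_iu_i(t)^j$ is constant for $j=2,\dots,k-1$ and
\begin{equation}
\sum_iu_i(0)\le\eta,\qquad\sum_iu_i(1)\ge1-4\eta,\qquad
\sum_iu_i(t)\le1-3\eta,\qquad\sum_i\abs{\dot u_i(t)}\le2.
\end{equation}
\end{lemma}

\begin{proof}
Let $\nu=k-2$. We move points $z_0,\dots,z_\nu$ with multiplicities
$n_0,\dots,n_\nu$. Put $z_0=t$, and for $l\ge1$ solve
\begin{equation}
n_l\dot z_l=-n_0\frac{z_0}{z_l}\Lambda_l,\qquad
\Lambda_l=\prod_{i\in\{1,\dots,\nu\}\setminus\{l\}}\frac{z_0-z_i}{z_l-z_i},
\qquad z_l(0)=Al^2,
\end{equation}
with $A\ge2$ chosen below. Lagrange interpolation gives
$\sum_{l\ge1}\Lambda_lz_l^{j-2}=z_0^{j-2}$ for $2\le j\le\nu+1$. Hence
$\sum_{l\ge0}n_l\dot z_lz_l^{j-1}=0$, and these power sums are constant.

Consider the box where $\abs{z_i-Ai^2}\le A/2$ for all $i\ge1$. In it,
$\abs{z_0-z_i}\le A(i^2+\frac12)$ and $\abs{z_l-z_i}\ge A(\abs{l^2-i^2}-1)$. Also
$\abs{l^2-i^2}\ge h(h+2)$ for $h=\abs{l-i}$, and
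\begin{equation}
\prod_{i\ne l}\frac{i^2}{\abs{i^2-l^2}}=\frac{2(\nu!)^2}{(\nu-l)!\,(\nu+l)!}\le2.
\end{equation}
Therefore
\begin{equation}
\abs{\Lambda_l}\le2\prod_{i\ge1}\Big(1+\frac1{2i^2}\Big)
\prod_{h\ge1}\Big(1-\frac1{h(h+2)}\Big)^{-2}=:C_1<\infty.
\end{equation}
Choose $A=9C_1\nu/\eta$, $n_0=\lceil\eta d/3\rceil$ and
$n_l=\lceil5C_1n_0/(Al)^2\rceil$. Since $z_l\ge Al^2/2$ in the box, we have
$\abs{\dot z_l}\le2A/5$ there. So the solution exists and stays in the box up to
$t=1$.

For large $q$ we have $n_l\le6C_1n_0/(Al)^2$. With $z_l\le\frac32Al^2$ this gives
$\sum_{l\ge1}n_lz_l\le\eta n_0$. As $z_l\ge\max(1,\abs{\dot z_l})$, the sums
$\sum_{l\ge1}n_l$ and $\sum_{l\ge1}n_l\abs{\dot z_l}$ obey the same bound. Let the
$u_i$ be the numbers $(1-4\eta)z_l/n_0$, each repeated $n_l$ times. All claims
follow.
\end{proof}

From now on, $X_t$ is the matrix in Eq.~\eqref{eq:X} with these weights.

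\subsection{Interpolation along the path}\label{ap:interp}

We encode a Hermitian $d\times d$ matrix $X$ in a unit-trace Hermitian operator
$\varrho(X)=\varrho(0)+T(X)$ on some finite-dimensional system. The linear map $T$
has traceless values and satisfies $T(\eye)=0$ and
$\norm{T(X)}_\HS\le\tau\norm X_\HS$ with $\tau\le1$. The acceptance probability of a
test is a polynomial $F(X)=\tr[E\varrho(X)^{\otimes N}]$ with
$0\preccurlyeq E\preccurlyeq\eye$.

\begin{proposition}\label{prop:main}
Fix $\lambda>0$. Let $\mathcal G$ be a compact set with
$\prob{X_t\notin\mathcal G}\le e^{-q^3}$ for all $t$, and assume
$\varrho(X)\succcurlyeq\lambda\eye/d$ for all $X$ within Hilbert--Schmidt distance
$d^{-2}$ of $\mathcal G$. There is $c=c(\eta,\lambda)>0$ such that
\begin{equation}
\abs[\big]{\E[F(X_1)1_{X_1\in\mathcal G}]-\E[F(X_0)1_{X_0\in\mathcal G}]}\le2/d
\end{equation}
in each of the following cases:
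\begin{enumerate}
\item[(i)] the test is collective and $N\le cd^2/(\tau^2q^7)$;
\item[(ii)] the test is single-copy, $N\le cd^4/(vq^9)$, and all its measurements
obey
\begin{equation}\label{eq:v}
d\sum_a\frac{T^\dag(E_a)^2}{\tr E_a}\preccurlyeq v\eye.
\end{equation}
\end{enumerate}
\end{proposition}

Let $\partial_{ab}$ be the derivative in the direction $\ket b\!\!\bra a$, defined
by complex-linear extension from the Hermitian directions. We treat
$\nabla=(\partial_{ab})_{a,b}$ as a matrix with commuting entries. Thus
$\nabla\tr(SX)=S$, and $\nabla^jF$ is a $d\times d$ matrix. Define
\begin{equation}
\abs F_j=\sup\norm{\nabla Y_1\nabla Y_2\cdots Y_{j-1}\nabla F}_\infty,
\end{equation}
where the supremum is over constant matrices with $\norm{Y_i}_\infty\le1$. This
bounds $\norm{\nabla^jF}_\infty$. Taking matrix units for the $Y_i$, it also bounds
every single derivative $\partial_{a_1b_1}\cdots\partial_{a_jb_j}F$.

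\begin{lemma}\label{lem:deriv}
Let $B=d/(2\bar u)$. In cases (i) and (ii), with $c$ small enough,
$\abs F_j\le B^j$ for $1\le j\le k$ at every $X$ with
$\varrho(X)\succcurlyeq\lambda\eye/d$.
\end{lemma}

\begin{proof}
Note that $B=d^2/(2C_\eta q^3)$. We abbreviate $\varrho=\varrho(X)$.

(i) A matrix element of $\nabla Y_1\cdots Y_{j-1}\nabla F$ between unit vectors is
the $j$th derivative of $F$ evaluated on a tensor $Z$ with
$\norm Z_\HS=\prod_i\norm{Y_i}_\HS\le d^{j/2}$. It equals $\tr(EH)$, where $H$ is the
sum, over all ordered $j$-tuples of distinct copies, of $T^{\otimes j}(Z)$ on these
copies tensored with $\varrho$ on the others.

By the Cauchy--Schwarz inequality,
$\norm H_1^2\le\tr[H^\dag H(\varrho^{\otimes N})^{-1}]$. For the inner product on the
right, terms belonging to different sets of copies are orthogonal. Indeed, a copy
that lies in only one of the two sets contributes the trace of a value of $T$, which
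is zero. Each set gives $j!$ terms of norm at most $(d/\lambda)^{j/2}\tau^jd^{j/2}$.
Hence
\begin{equation}
\abs F_j\le\binom Nj^{1/2}j!\,\Big(\frac{\tau d}{\sqrt\lambda}\Big)^j
\le\big(\tau d\sqrt{kN/\lambda}\big)^j\le B^j.
\end{equation}

(ii) Run the test on $\varrho$. Let $E^{(i)}$ be the effect observed on copy $i$,
and put $A_i=T^\dag(E^{(i)})/\tr(E^{(i)}\varrho)$. Since $T^\dag(\eye)=0$, these are
martingale differences. They obey $\norm{A_i}_\infty\le d/\lambda$ and, by
Eq.~\eqref{eq:v}, $\E[A_i^2\mid\text{past}]\preccurlyeq v\eye/\lambda$. The
probability of a sequence of outcomes is a product of $N$ affine functions of $X$,
so
\begin{equation}\label{eq:distinct}
\nabla Y_1\cdots Y_{j-1}\nabla F=\E\Big[1_{\text{accept}}
\sum_{i_1,\dots,i_j\text{ distinct}}A_{i_1}Y_1A_{i_2}\cdots Y_{j-1}A_{i_j}\Big].
\end{equation}

We bound the sum for each sequence of outcomes, with a technique from the theory of
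noncommutative Khintchine inequalities \cite{pisier,buchholz}. Let $S=\sum_iA_i$ and
$w=\norm{\sum_iA_i^2}_\infty^{1/2}$. The indicator that the indices are distinct is
the determinant $\det(\delta_{i_a,i_b})_{a,b}$. Expanding it gives one sum for each
permutation $\pi$ of $j$ positions, in which the indices are only required to be
constant on the cycles of $\pi$.

A fixed point of $\pi$ produces a factor $S$. For each longer cycle, introduce a
separate auxiliary space $\mathbb C^N$. Replace the leftmost factor of the cycle by
$\sum_iA_i\otimes\bra i$, the rightmost by $\sum_iA_i\otimes\ket i$, and the others
by $\sum_iA_i\otimes\dyad i$. The sum for $\pi$ becomes a single product of
operators, and each of the new operators has norm at most $w$. At most
$\binom jh j^h$ permutations move exactly $h$ positions. Therefore the sum in
Eq.~\eqref{eq:distinct} has norm at most $(\norm S_\infty+jw)^j$.

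Integrating Eq.~\eqref{eq:freedman} and using $k=O(q)$ gives
$(\E\norm S_\infty^k)^{1/k}\le C(\sqrt{qNv}+qd)$. The same bound holds for
$S'=\sum_i\xi_iA_i$ with independent uniform signs $\xi_i$. Since
$w^2=\norm{\E_\xi S'^2}_\infty\le\E_\xi\norm{S'}_\infty^2$, it also holds for
$(\E w^k)^{1/k}$. Altogether
\begin{equation}
\abs F_j\le\big[C(q^{3/2}\sqrt{Nv}+q^2d)\big]^j\le B^j.\qedhere
\end{equation}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Let $\Phi$ be a compactly supported function with $k$ continuous derivatives.
Gaussian integration by parts reads
$\E[\bar g_af(g)]=d^{-1}\E[\partial f/\partial g_a]$. Applied to the components of
$g_i$, it gives for $j<k$
\begin{equation}
\E\braket{g_i|\nabla^j\Phi(X_t)|g_i}=\frac1d\E\tr\nabla^j\Phi(X_t)
+\frac{u_i}d\E\braket{g_i|\nabla^{j+1}\Phi(X_t)|g_i}.
\end{equation}
We insert this repeatedly into
$\frac{\mathrm d}{\mathrm dt}\E\Phi(X_t)
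=\sum_i\dot u_i\E\braket{g_i|\nabla\Phi(X_t)|g_i}$. The coefficient of
$\E\tr\nabla^j\Phi$ is $d^{-j}\sum_i\dot u_iu_i^{j-1}$, which vanishes for
$2\le j\le k-1$ by Lemma~\ref{lem:path}. Thus
\begin{equation}\label{eq:interp}
\frac{\mathrm d}{\mathrm dt}\E\Phi(X_t)
=\frac{\sum_i\dot u_i}d\,\E\tr\nabla\Phi(X_t)
+\sum_i\dot u_i\Big(\frac{u_i}d\Big)^{k-1}\E\braket{g_i|\nabla^k\Phi(X_t)|g_i}.
\end{equation}

We take $\Phi=\chi F$ with the following cutoff. Start from the indicator of the
$d^{-2}/2$-neighbourhood of $\mathcal G$ in $\mathbb R^{d^2}$, and convolve it $k+1$
times with the uniform distribution on a centred cube of side $d^{-3}/(2k+2)$. Then
$0\le\chi\le1$, $\chi=1$ near $\mathcal G$, and the support of $\chi$ lies within
distance $d^{-2}$ of $\mathcal G$. Its derivatives of order $j\le k$ are continuous
and at most $(Ckd^3)^j$ in modulus.

On this support, $0\le F\le1$ and Lemma~\ref{lem:deriv} applies. The terms of
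$\nabla\Phi$ and $\nabla^k\Phi$ in which a derivative falls on $\chi$ vanish on
$\mathcal G$, and their total size is at most $d^{O(k)}=e^{O(q^2)}$. By the
Cauchy--Schwarz inequality, they contribute at most $e^{O(q^2)-q^3/2}$ to
Eq.~\eqref{eq:interp}.

Of the other terms, $\chi\tr\nabla F$ is zero, because $\tr\nabla$ is the derivative
in the direction $\eye$ and $T(\eye)=0$. The term with $\chi\nabla^kF$ is at most
$2(\bar u/d)^{k-1}B^k=2^{2-k}B\le1/d$. Integrating over $t$ and using
$\prob{X_t\notin\mathcal G}\le e^{-q^3}$ at both ends completes the proof.
\end{proof}

\section{Entanglement of the random states}

In Section~\ref{ap:regular} we control the Pauli components of $X_t$. We then treat
the biseparable end of the path in Section~\ref{ap:bisep} and the entangled end in
Section~\ref{ap:far}.

\subsection{Pauli components}\label{ap:regular}

Call a vector $g$ \emph{regular} if
$\abs{\braket{g|P|g}-\delta_{P,\eye}}\le q^2/\sqrt d$ for all $d^2$ Pauli strings
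$P$. By Eq.~\eqref{eq:bernstein}, all $g_i$ are regular with probability at least
$1-e^{-cq^4}$. In that case Lemma~\ref{lem:path} gives
\begin{equation}\label{eq:traces}
\tr X_0\le2\eta,\qquad\tr X_1\ge1-5\eta,\qquad\tr X_t\le1-2\eta.
\end{equation}
Conditioned on regularity, the $g_i$ are still independent, and their law is
invariant under $g\mapsto Pg$. Hence the conditional expectation of any operator
that transforms covariantly under these maps is a multiple of $\eye$.

\begin{lemma}\label{lem:filter}
Fix $0<\gamma<1/4$. Let $L$ be the orthogonal projection onto the span of the Pauli
strings $P\ne\eye$ of weight below $(\frac34-\gamma)q$. For every $t$,
$\norm{L(X_t)}_\infty\le\eta/(2d)$ with probability at least $1-e^{-cq^4}$.
\end{lemma}

\begin{proof}
By Hoeffding's inequality there are at most $\theta d^2$ such strings, where
$\theta=e^{-2\gamma^2q}$. Condition on regularity. Then
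$\norm{L(\dyad g)}_\HS^2\le\theta q^4$, and invariance gives $\E L(\dyad g)=0$ and
$\E L(\dyad g)^2\preccurlyeq\theta q^4\eye/d$. We apply Eq.~\eqref{eq:freedman} with
$R=\bar u\sqrt\theta q^2$, $V=\bar u\theta q^4/d$ and $x=\eta/(2d)$. The ratio in the
exponent is at least $c/(\theta q^7+\sqrt\theta q^5)$, which grows exponentially in
$q$.
\end{proof}

\subsection{Biseparability}\label{ap:bisep}

\begin{lemma}\label{lem:bisep}
Let $\eta\le2^{-19}$. With probability $1-o(1)$, the operator $\rho_0-\Delta$ is a
biseparable state for every traceless Hermitian $\Delta$ with
$\norm\Delta_\infty\le\eta/d$.
\end{lemma}

\begin{proof}
We first note that $\eye+Y$ is separable across the cut of the first qubit whenever
$Y$ is Hermitian and $\norm Y_\infty\le1/4$. Indeed,
$Y=\sum_{\mu=0}^3\sigma_\mu\otimes Y_\mu$ with $\norm{Y_\mu}_\infty\le1/4$. Each
operator $\eye/4+\sigma_\mu\otimes Y_\mu$ is positive and block diagonal in an
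eigenbasis of $\sigma_\mu$, and hence separable.

There is a stabiliser group on twelve qubits with $2^{12}$ elements in which every
element other than $\eye$ has weight at least six. It is given by the dodecacode,
with parameters $[[12,0,6]]$ \cite{crss}. Place this group on a set $J$ of twelve
qubits. Averaging $PX_0P$ over the group amounts to measuring the qubits in $J$ in
an orthonormal basis, so the result is separable across $J|J^c$. Averaging also over
$J$, we find that
\begin{equation}
X_0+\Psi(X_0),\qquad\Psi(X)=\sum_{P\ne\eye}p_PPXP,
\end{equation}
is an unnormalised biseparable state. Here $p_P$ is the probability that $\pm P$
belongs to the group placed on a uniformly random $J$. We have $\sum_Pp_P<2^{12}$,
and at most $(2q)^{12}$ of the $p_P$ are nonzero. Moreover $p_P\le(12/q)^6$, because
$J$ has to contain the support of $P$.

Condition on regularity. The Gram matrix of the vectors $Pg_i$ with $p_P\ne0$ has
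norm at most $1+(2q)^{12}q^2/\sqrt d\le2$. Hence
\begin{equation}
\norm{u_i(0)\Psi(\dyad{g_i})}_\infty\le2\bar u(12/q)^6=O\Big(\frac1{q^3d}\Big).
\end{equation}
By invariance and Eq.~\eqref{eq:traces},
$\E\Psi(X_0)\preccurlyeq2^{13}\eta\eye/d\preccurlyeq\eye/(64d)$. So
Eq.~\eqref{eq:chernoff} shows that $\norm{\Psi(X_0)}_\infty\le1/(8d)$, except with
probability $d(e/8)^{cq^3}=o(1)$. Finally,
\begin{equation}
\rho_0-\Delta=\big[X_0+\Psi(X_0)\big]
+\frac1d\big[\eye-\tr(X_0)\eye-d\,\Psi(X_0)-d\,\Delta\big].
\end{equation}
The second bracket differs from $\eye$ by at most $3\eta+1/8\le1/4$ in spectral norm,
so it is separable across one cut.
\end{proof}

\subsection{Distance from the PPT mixtures}\label{ap:far}

Random subspaces are known to be highly entangled \cite{hlw}, and partial transposes
of Wishart matrices have been studied in Ref.~\cite{aubrun}. We need a bound that
holds for all cuts at once and has the sharp constant $1/2$.

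\begin{lemma}\label{lem:far}
Let $\Pi$ project onto the span of $g_1,\dots,g_m$, where $m\le\eta d$. With
probability $1-o(1)$, $\tr(\Pi\omega)\le\frac12+C\eta^{1/8}$ for all
$\omega\in\mathcal P$, where $C$ is universal.
\end{lemma}

\begin{proof}
In this proof all constants $C$ are universal, and we may assume that $\eta$ is
small. Let $G=\sum_i\dyad{g_i}$. By Eq.~\eqref{eq:singular},
$\Pi\preccurlyeq(1+C\sqrt\eta)G$ with probability $1-o(1)$. Fix a cut whose smaller
side $J$ has dimension $a$, and let $\Gamma$ denote the transposition of $J$. If
$\omega$ is PPT for this cut, then
$\tr(G\omega)=\tr(G^\Gamma\omega^\Gamma)\le\norm{G^\Gamma}_\infty$. There are fewer
than $d$ cuts, so it suffices to bound this norm with failure probability $e^{-cd}$.

Write vectors as $\ket\phi=\sum_x\ket x\otimes K_\phi\ket x$, where $x$ labels a
basis of $J$. With the swap operator $\mathbb S$,
\begin{equation}\label{eq:swap}
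(\ket\phi\!\!\bra\psi)^\Gamma
=(\eye\otimes K_\phi)\,\mathbb S\,(\eye\otimes K_\psi^\dag).
\end{equation}

Suppose first that $a\le\eta^{-1/2}$. Equation~\eqref{eq:swap} gives
$\pm G^\Gamma\preccurlyeq\eye\otimes\tr_JG$. Furthermore $\tr_JG=KK^\dag$, where
$K=(K_{g_1},\dots,K_{g_m})$ is a $(d/a)\times(ma)$ Gaussian matrix with entries of
variance $1/d$. By Eq.~\eqref{eq:singular} and $a\ge2$,
\begin{equation}
\norm{G^\Gamma}_\infty\le\big(a^{-1/2}+\sqrt{\eta a}+\eta^{1/4}\big)^2
\le\tfrac12+C\eta^{1/4}.
\end{equation}

Suppose now that $a>\eta^{-1/2}$. Put $s=\lceil\eta^{-1/4}\rceil$ and
$Y=G^\Gamma-m\eye/d$. Every unit vector is a sum $\phi+\psi$ of two vectors in the
unit ball, where $\phi$ has Schmidt rank at most $s$ and
$\norm{K_\psi}_\infty\le s^{-1/2}$. The set of such $\phi$ contains a $1/20$-net of
size $e^{Cs(a+d/a)}\le e^{C\eta^{1/4}d}$, by the usual covering bound for matrices of
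low rank \cite{cp}. The set of such $\psi$ contains a $1/20$-net of size $e^{Cd}$.

We apply Eq.~\eqref{eq:bernstein} twice, with a union bound over the nets. For
$Z=\dyad\phi^\Gamma$ we take $x=C\eta^{1/4}d$. For
$Z=(\ket\phi\!\!\bra\psi+\ket\psi\!\!\bra\phi+\dyad\psi)^\Gamma$ we take $x=Cd$; here
$\norm Z_\HS\le3$, and $\norm Z_\infty\le3\eta^{1/8}$ by Eq.~\eqref{eq:swap}. It
follows that $\abs{\braket{\phi+\psi|Y|\phi+\psi}}\le C\eta^{1/8}$ for all pairs of
net points. Every unit vector is within $1/10$ of such a sum, so
$\norm Y_\infty\le C\eta^{1/8}+0.21\norm Y_\infty$. Hence
$\norm{G^\Gamma}_\infty\le C\eta^{1/8}$.
\end{proof}

\section{Sample cost of certification}

We now combine these results, first for a fixed distance and then for small
distances.

\subsection{Proof of Theorem~\ref{thm:fixed}}

For (a) and (b) put $L=0$. For (c) take $L$ from Lemma~\ref{lem:filter}, with
$\gamma$ chosen below. Define
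\begin{equation}
T(X)=X^\circ-L(X),\qquad\varrho(X)=\frac\eye d+T(X),\qquad
\mathcal G=\Big\{X\succcurlyeq0:\tr X\le1-2\eta,\
\norm{L(X)}_\infty\le\frac\eta{2d}\Big\},
\end{equation}
so that $\varrho(X_t)=\rho_t-L(X_t)$. The map $T$ is an orthogonal projection, and
$\varrho(X)\succcurlyeq3\eta\eye/(2d)$ on $\mathcal G$. By Eq.~\eqref{eq:traces} and
Lemma~\ref{lem:filter}, the assumptions of Proposition~\ref{prop:main} hold with
$\tau=1$ and $\lambda=\eta$.

Choose $\eta\le2^{-19}$ with $\frac12-6\eta-C\eta^{1/8}\ge\epsilon$, where $C$ is the
constant of Lemma~\ref{lem:far}. With probability $1-o(1)$, the matrices $X_0$ and
$X_1$ lie in $\mathcal G$ and the following holds. The state $\varrho(X_0)$ is
biseparable, by Lemma~\ref{lem:bisep}. The state $\varrho(X_1)$ obeys
$\tr[\Pi\varrho(X_1)]\ge\tr X_1-\eta/2\ge1-6\eta$, so by Lemma~\ref{lem:far} its
distance from $\mathcal P$ is at least $\epsilon$. Conditioning on this event defines
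the two random states, and it changes the averages in Proposition~\ref{prop:main} by
$o(1)$.

Part (a) is now case (i) of the proposition. For part (b), we use
$E_a^2\preccurlyeq\tr(E_a)E_a/r$ to get
\begin{equation}
d\sum_a\frac{(E_a^\circ)^2}{\tr E_a}=d\sum_a\frac{E_a^2}{\tr E_a}-\eye
\preccurlyeq\frac{d-r}r\,\eye,
\end{equation}
and apply case (ii) with $v=(d-r)/r$.

For part (c), we may refine each measurement so that its effects are multiples of
product projectors, since the test can ignore the additional information. A product
projector has the form $\dyad x=d^{-1}\sum_Jn_J$. Here $J$ runs over all sets of
qubits, and $n_J$ is the product over $j\in J$ of the spin observables along the Bloch
vectors of $x$. Call $J$ large if $\abs J\ge(\frac34-\gamma)q$. Then
\begin{equation}
T(\dyad x)=\frac1d\sum_{J\text{ large}}n_J,\qquad
T(\dyad x)^2=\frac1{d^2}\sum_U\kappa_Un_U,
\end{equation}
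where $\kappa_U$ counts the ordered pairs of large sets with symmetric difference
$U$. The last expression equals $\Theta(\dyad x)$, where the linear map $\Theta$
multiplies each Pauli string with support $U$ by $\kappa_U/d$. As $\Theta$ does not
depend on $x$,
\begin{equation}
d\sum_a\frac{T(E_a)^2}{\tr E_a}=d\sum_a\Theta(E_a)=\kappa_\emptyset\eye.
\end{equation}
The number $\kappa_\emptyset$ of large sets is at most $2^{qh(3/4-\gamma)}$, where
$h$ is the binary entropy. Case (ii) therefore applies for
$N\le c\,2^{q[4-h(3/4-\gamma)]}/q^9$. Since $2^{4-h(3/4)}=4\cdot3^{3/4}$, this
exceeds $b^q$ if $\gamma$ is small enough and $q$ is large.\qed

\subsection{Proof of Theorem~\ref{thm:all}}

The upper bounds were explained in the main text. We prove that, for a universal
$c_0>0$ and all $\epsilon\le c_0/q^3$,
\begin{equation}\label{eq:small}
N\ge\frac{cd^2}{q^7\epsilon^2}\quad\text{(collective)},\qquad
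N\ge\frac{cd^3}{q^9\epsilon^2}\quad\text{(single-copy)}.
\end{equation}
This suffices. If $c_0/q^3<\epsilon\le\epsilon_0$, a test for distance $\epsilon$ is
also one for distance $\epsilon_0$, and Theorem~\ref{thm:fixed} together with
$\epsilon^{-2}\le q^6/c_0^2$ gives the claim.

\emph{The encoding.} Apply Lemma~\ref{lem:far} to the qubits $2,\dots,q$. It yields
a subspace of dimension $2d'$, with $d'=2^{q-O(1)}$ a power of two, in which every
PPT mixture of these qubits has weight at most $2/3$. Fix this subspace and identify
it with $\mathbb C^2\otimes\mathbb C^{d'}$. Adding the first qubit, we obtain a
subspace $\mathcal K=\mathbb C^2\otimes\mathbb C^2\otimes\mathbb C^{d'}$ with
projector $\Pi_{\mathcal K}$. Our states are supported in $\mathcal K$, so we may
compress all measurements to it.

Let $\mathbb S$ now swap the two factors $\mathbb C^2$, and let
$\omega_*=(2\eye-\mathbb S)/6$. This is the Werner state with
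$\tr(\mathbb S\omega_*)=0$, which is separable \cite{werner}. Put
$D=\eye/4-\omega_*$. Then $\tr D=0$, $\norm D_\infty=1/4$ and
$\tr(\mathbb SD)=1/2$. We use the path $X_t$ in dimension $d'$ with $\eta=1/100$, and
define
\begin{equation}
\varrho(X)=\omega_*\otimes\frac\eye{d'}+D\otimes Y,\qquad
Y=20\epsilon\Big(X^\circ+\frac\eye{2d'}\Big),\qquad
\mathcal G=\{0\preccurlyeq X\preccurlyeq4\bar u\eye\}.
\end{equation}
By Eq.~\eqref{eq:singular}, $\prob{X_t\notin\mathcal G}\le3e^{-d'/4}$. If $c_0$ is
small enough, then $\norm Y_\infty\le1/(3d')$ within distance $d'^{-2}$ of
$\mathcal G$. Since $\omega_*\succcurlyeq\eye/6$, this gives
$\varrho(X)\succcurlyeq\eye/(12d')$. So Proposition~\ref{prop:main} applies in
dimension $d'$ with $\lambda=1/12$ and $\tau=20\epsilon$. Below we assume
$X_0,X_1\in\mathcal G$ and Eq.~\eqref{eq:traces}, which hold with probability
$1-o(1)$.

\emph{The biseparable end.} For $X=X_0$ we have $\tr X\le1/2$, and so
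$0\preccurlyeq Y\preccurlyeq\eye/d'$. Then
$\varrho(X_0)=\omega_*\otimes(\eye/d'-Y)+(\eye/4)\otimes Y$ is separable across the
cut of the first qubit.

\emph{The entangled end.} Let $Q$ project onto the kernel of $X_1$, and put
$W=\frac12\mathbb S\otimes Q+(\eye-\Pi_{\mathcal K})$. We claim that
$\tr(W\omega)\ge0$ for all $\omega\in\mathcal P$. The partial transpose of $W$ on the
first qubit is positive, which settles that cut. If $\omega$ is PPT for any other
cut, its marginal on the qubits $2,\dots,q$ is PPT for a nontrivial cut. Then
$p=\tr(\Pi_{\mathcal K}\omega)\le2/3$ and $\tr(W\omega)\ge-p/2+1-p\ge0$. On the other
hand, $\tr X_1\ge0.95$ and $\tr Q\ge0.99d'$ give
\begin{equation}
\tr[W\varrho(X_1)]=\frac14\tr(QY)
=5\epsilon\Big(\frac12-\tr X_1\Big)\frac{\tr Q}{d'}\le-2\epsilon.
\end{equation}
The spectrum of $W$ lies in an interval of length $3/2$. Hence $\varrho(X_1)$ is at
distance at least $4\epsilon/3$ from $\mathcal P$.

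\emph{The number of copies.} Case (i) of Proposition~\ref{prop:main} gives the first
bound in Eq.~\eqref{eq:small}. For the second, let $\tr_{12}$ be the trace over the
two factors $\mathbb C^2$. Then $T^\dag(E_a)=20\epsilon Z_a^\circ$ with
$Z_a=\tr_{12}[(D\otimes\eye)E_a]$. From $\pm Z_a\preccurlyeq\tr_{12}(E_a)/4$ we get
$Z_a^2\preccurlyeq\tr(E_a)\tr_{12}(E_a)/16$ and $\abs{\tr Z_a}\le\tr(E_a)/4$. Using
$(Z_a^\circ)^2\preccurlyeq2Z_a^2+2(\tr Z_a/d')^2\eye$ and
$\sum_a\tr_{12}E_a=4\eye$, we obtain
\begin{equation}
\sum_a\frac{(Z_a^\circ)^2}{\tr E_a}
\preccurlyeq\Big(\frac12+\frac1{2d'}\Big)\eye\preccurlyeq\eye.
\end{equation}
Thus Eq.~\eqref{eq:v} holds with $v=400\epsilon^2d'$, and case (ii) gives the second
bound.\qed

\begin{thebibliography}{99}
\bibitem{guehne} O. G\"uhne and G. T\'oth, Entanglement detection, Phys. Rep.
\textbf{474}, 1 (2009).
\bibitem{liu2022} P. Liu, Z. Liu, S. Chen, and X. Ma, Fundamental limitation on the
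detectability of entanglement, Phys. Rev. Lett. \textbf{129}, 230503 (2022).
\bibitem{gk} C. de Gois and M. Kleinmann, User-friendly confidence regions for
quantum state tomography, arXiv:2308.01851.
\bibitem{jmg} B. Jungnitsch, T. Moroder, and O. G\"uhne, Taming multiparticle
entanglement, Phys. Rev. Lett. \textbf{106}, 190502 (2011).
\bibitem{lu} D. Lu \emph{et al.}, Tomography is necessary for universal entanglement
detection with single-copy observables, Phys. Rev. Lett. \textbf{116}, 230501 (2016).
\bibitem{hlm} A. W. Harrow, C. Y.-Y. Lin, and A. Montanaro, Sequential measurements,
disturbance and property testing, arXiv:1607.03236.
\bibitem{jm} B. D. M. Jones and A. Montanaro, Testing multipartite productness is
easier than testing bipartite productness, arXiv:2406.16827.
\bibitem{beckey} J. Beckey, L. Coffman, A. Shlosberg, L. Schatzki, and F. Leditzky,
Product testing with single-copy measurements, preprint (2025).
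\bibitem{mdw} A. Montanaro and R. de Wolf, A survey of quantum property testing,
arXiv:1310.2035.
\bibitem{bo} C. B\u{a}descu and R. O'Donnell, Lower bounds for testing complete
positivity and quantum separability, arXiv:1905.01542.
\bibitem{owtest} R. O'Donnell and J. Wright, Quantum spectrum testing,
arXiv:1501.05028.
\bibitem{chll} S. Chen, B. Huang, J. Li, and A. Liu, Tight bounds for quantum state
certification with incoherent measurements, arXiv:2204.07155.
\bibitem{ow} R. O'Donnell and J. Wright, Efficient quantum tomography,
arXiv:1508.01907.
\bibitem{haah} J. Haah, A. W. Harrow, Z. Ji, X. Wu, and N. Yu, Sample-optimal
tomography of quantum states, IEEE Trans. Inf. Theory \textbf{63}, 5628 (2017).
\bibitem{chlls} S. Chen, B. Huang, J. Li, A. Liu, and M. Sellke, When does
adaptivity help for quantum state learning?, arXiv:2206.05265.
\bibitem{wy} Y. Wu and P. Yang, Minimax rates of entropy estimation on large
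alphabets via best polynomial approximation, IEEE Trans. Inf. Theory \textbf{62},
3702 (2016).
\bibitem{fow} M. Fanizza, R. O'Donnell, and C. Wadhwa, Spectrum estimation is almost
as hard as tomography, arXiv:2607.29680.
\bibitem{wang} Q. Wang, A unified complexity framework for quantum property testing,
arXiv:2608.02600.
\bibitem{zliu} Z. Liu, Optimal single-copy estimation of quantum state moments: the
power of adaptivity, arXiv:2609.37781.
\bibitem{adly1} J. Acharya, A. Dharmavarapu, Y. Liu, and N. Yu, Pauli measurements
are not optimal for single-copy tomography, arXiv:2502.18170.
\bibitem{adly2} J. Acharya, A. Dharmavarapu, Y. Liu, and N. Yu, Pauli measurements
are near-optimal for single-qubit tomography, arXiv:2507.22001.
\bibitem{freedman} J. A. Tropp, Freedman's inequality for matrix martingales,
Electron. Commun. Probab. \textbf{16}, 262 (2011).
\bibitem{tropp} J. A. Tropp, User-friendly tail bounds for sums of random matrices,
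Found. Comput. Math. \textbf{12}, 389 (2012).
\bibitem{vershynin} R. Vershynin, \emph{High-Dimensional Probability} (Cambridge
University Press, 2018).
\bibitem{as} G. Aubrun and S. J. Szarek, \emph{Alice and Bob Meet Banach} (American
Mathematical Society, 2017), Chap.~6.
\bibitem{pisier} G. Pisier, An inequality for $p$-orthogonal sums in non-commutative
$L_p$, Illinois J. Math. \textbf{44}, 901 (2000).
\bibitem{buchholz} A. Buchholz, Operator Khintchine inequality in non-commutative
probability, Math. Ann. \textbf{319}, 1 (2001).
\bibitem{crss} A. R. Calderbank, E. M. Rains, P. W. Shor, and N. J. A. Sloane,
Quantum error correction via codes over GF(4), IEEE Trans. Inf. Theory \textbf{44},
1369 (1998).
\bibitem{hlw} P. Hayden, D. W. Leung, and A. Winter, Aspects of generic
entanglement, arXiv:quant-ph/0407049.
\bibitem{aubrun} G. Aubrun, Partial transposition of random states and non-centered
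semicircular distributions, arXiv:1011.0275.
\bibitem{cp} E. J. Cand\`es and Y. Plan, Tight oracle inequalities for low-rank
matrix recovery from a minimal number of noisy random measurements, IEEE Trans. Inf.
Theory \textbf{57}, 2342 (2011).
\bibitem{werner} R. F. Werner, Quantum states with Einstein--Podolsky--Rosen
correlations admitting a hidden-variable model, Phys. Rev. A \textbf{40}, 4277
(1989).
\end{thebibliography}

\end{document}
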